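# Sharp Limits on the Invertibility of the Three-Phase Bus Admittance Matrix with Step-Voltage Regulators and Missing Phases

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bazrafshan and Gatsis state that the bus admittance matrix (Y-Bus) of a lossy distribution network is invertible if its transformers are suitably grounded and every phase of every node is connected to the slack bus. This paper shows that the statement fails for meshed networks with missing phases and delta-connected step-voltage regulators, and determines how much of it survives. The counterexample is a ring of sixteen regulators on standard taps. For ideal regulators with a ±10% range, the statement holds if every phase of every node can be reached through at most six regulators. It fails with seven, and certifying invertibility over given tap ranges is then coNP-complete. The statement also holds if the total gain of the regulators is below 4 or, without open-delta regulators, below the fifth power of the golden ratio. Both constants are optimal for real-valued ratios. Finally, the wirings that are safe for arbitrary cascades of regulators are characterized. The singular examples have no line charging or constant-impedance loads.

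## I. Introduction

An invertible bus admittance matrix (Y-Bus) is a prerequisite for 1) the Z-Bus load-flow [1]; 2) certificates of existence and uniqueness of load-flow solutions [2], [3]; and 3) linear models built around the no-load voltage [3]. When the taps of step-voltage regulators (SVRs) are decision variables [4], the Y-Bus changes with them, so a guarantee covering all tap positions is valuable.

Bazrafshan and Gatsis [1] derive admittance models for wye, closed-delta, and open-delta SVRs. They prove that the Y-Bus of a fully three-phase network is invertible once small shunts are added to certain transformers. Their Theorems 4, 6, and 7 extend this to networks with missing phases, radial or meshed, with any number of SVRs. The topological requirement is that each phase of each node be connected to the slack bus.

Other invertibility results do not treat delta SVRs together with missing phases. Single-phase networks are covered in [2], and polyphase networks with the same phases at all nodes in [5]. Turizo and Molzahn [6] allow arbitrary tap ratios in balanced networks. Their analysis implies that taps cannot cause singularity in a connected lossy balanced network once a slack voltage is fixed. The singularities found in [7] for radial three-phase models come from delta transformer windings.

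This paper makes three contributions. First, it gives a counterexample to Theorems 4, 6, and 7 of [1] that contains only lines and SVRs.

Second, it finds the largest amount of regulation under which the lossy-network guarantee of [1] remains true. Regulation is measured along paths and over the whole network, and each bound is matched by a singular network. Just beyond the bound on SVRs in series, the Y-Bus can encode arbitrary homogeneous linear systems with rational coefficients.

Third, it gives the exact wiring condition under which any number of SVRs may be cascaded. Small taps and a nearly flat voltage profile are shown to be no substitute for this condition.

*Paper organization:* Section II sets up the model, and Section III presents the counterexample. The sharp bounds are proved in Section IV. Section V treats complexity, wiring, and near-nominal operation. Section VI collects the numerical thresholds, and Section VII concludes. Three lemmas are proved in the Appendix.

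## II. Modeling Notations

The network is a graph with nodes $\{1,\dots,N\}\cup\{\mathrm S\}$, where $\mathrm S$ is the three-phase slack bus. Edge $(n,m)$ carries the phases $\Omega_{nm}\subseteq\{a,b,c\}$, and $\Omega_n$ is the set of phases at node $n$. A pair $(n,\phi)$ with $\phi\in\Omega_n$ is a *terminal*.

The Y-Bus $\mathbf Y\in\mathbb C^{J\times J}$ is the nodal admittance matrix restricted to the $J$ non-slack terminals. Vectors $\mathbf x\in\mathbb R^J$ are extended by $\mathbf x_{\mathrm S}=\mathbf 0$. The slack voltage $\mathbf v_{\mathrm S}$ is balanced with unit magnitudes. The successor of $\phi$ in the cycle $a\to b\to c\to a$ is $\phi^+$, and $\|\cdot\|$ is the Euclidean or spectral norm.

### A. Series elements

The models are those of [1]. A *branch* is a line, a wye-g–wye-g transformer, or an ideal SVR in series with a line. It has a series admittance $\mathbf W$, a shunt admittance $\mathbf Y^{\mathrm s}$, and a real invertible voltage gain $\mathbf A$, which is the identity except for SVRs. With voltages restricted to $\Omega_{nm}$, its currents are

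$$
\begin{aligned}
\mathbf i_{nm}&=\mathbf A^{-T}\left[\mathbf W(\mathbf A^{-1}\mathbf v_n-\mathbf v_m)+\tfrac12\mathbf Y^{\mathrm s}\mathbf A^{-1}\mathbf v_n\right],\\
\mathbf i_{mn}&=-\mathbf W(\mathbf A^{-1}\mathbf v_n-\mathbf v_m)+\tfrac12\mathbf Y^{\mathrm s}\mathbf v_m .
\end{aligned}\tag{1}
$$

An SVR consists of single-phase autotransformers, called *units*. A unit on phase $\phi$ with ratio $r$ gives the row

$$(\mathbf A\mathbf u)_\phi=r\,u_\phi+(1-r)\,u_\psi, \tag{2}$$

where $\psi$ is the *return* of the unit:

- In a wye SVR, the return is the neutral, written $\psi=0$ with $u_0=0$.
- In a closed-delta SVR, $\psi=\phi^+$.
- In an open-delta SVR, the units on $a$ and $c$ have return $b$, and phase $b$ passes straight through.

A unit is on an *integer tap* $k$ if $r=1+k/160$ with $k\in\{-16,\dots,16\}$. It is *neutral* if $r=1$.

All other transformers carry the small shunts prescribed in [1] and are called *modified transformers*.

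### B. Assumptions

- **A1)** For every branch, $\mathbf W$ and $\mathbf Y^{\mathrm s}$ are symmetric, $\mathrm{Re}[\mathbf W]\succ\mathbf O$, and $\mathrm{Re}[\mathbf Y^{\mathrm s}]\succeq\mathbf O$. The admittance matrix of each modified transformer, on the terminals it connects, is symmetric with positive definite real part. These terminals include both ends of each phase in $\Omega_{nm}$.
- **A2)** All ratios lie in $[0.9,1.1]$, and edges with delta SVRs carry three phases.
- **A3)** Each terminal $(n,\phi)$ is reached from $\mathrm S$ by a path whose edges all carry $\phi$.

The transformer property in A1 is established in the proofs of Theorems 2 and 4 of [1]. Assumption A3 is Assumption A4′ of that paper.

A terminal is *anchored* if it belongs to $\mathrm S$ or to a modified transformer. Define

$$\mathcal K=\{\mathbf x\in\mathbb R^J:\ \mathbf x\text{ vanishes on anchored terminals, and }\mathbf x_n=\mathbf A\mathbf x_m\text{ on the phases of every branch}\}.$$

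By Lemma 1, $\mathcal K=\{\mathbf 0\}$ implies $\mathrm{Re}[\mathbf Y]\succ\mathbf O$. Then $\mathbf Y$ is invertible, and so is $\mathbf Y+\mathbf Y_{\mathrm L}$ for passive constant-impedance loads $\mathbf Y_{\mathrm L}$. Without branch shunts, the nullity of $\mathbf Y$ equals $\dim\mathcal K$.

## III. A Singular Y-Bus

In every example of this paper, all branches have $\mathbf W=(1+j)^{-1}\mathbf I$ and $\mathbf Y^{\mathrm s}=\mathbf O$.

Let $E_{\phi\psi}(s)$ be the linear map that replaces $u_\phi$ by $su_\phi+(1-s)u_\psi$ and keeps the other two entries. It multiplies $u_\phi-u_\psi$ by $s$, so

$$E_{\phi\psi}(s)E_{\phi\psi}(s')=E_{\phi\psi}(ss'). \tag{3}$$

Consider a three-phase SVR with a single off-neutral unit. The relation $\mathbf x_n=\mathbf A\mathbf x_m$ acts as $E_{\phi\psi}(r)$ in one direction and as $E_{\phi\psi}(1/r)$ in the other. Any factor $s\in[9/10,10/9]$ is therefore available.

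A *cascade* is a path of three-phase SVR edges, each in either orientation. Its *transfer map* is the composition of their maps.

**Theorem 1.** *There is a ring with 17 non-slack nodes, 16 SVRs on integer taps, and two lines that satisfies A1–A3 and has a singular Y-Bus.*

*Proof:* Feed node 1 from $\mathrm S$ on phases $a,c$, and feed node 17 from $\mathrm S$ on phase $b$. Join nodes $1,\dots,17$ by a cascade. Phases $a,c$ reach every node through node 1, and phase $b$ does so through node 17. Hence A3 holds.

The taps $-16$, $2$, $-15$, and $14$ provide the factors in

$$\left(\frac{10}{9}\right)^3\cdot\frac{81}{80}\cdot\left(\frac{32}{29}\right)^2\left(\frac{87}{80}\right)^2=2 .$$

By (3), eight open-delta SVRs realize $E_{cb}(2)$ from node 1 to node 9. Eight closed-delta SVRs with the reciprocal factors realize $E_{bc}(1/2)$ from node 9 to node 17. Propagating along the cascade gives

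$$\mathbf x_1=(0,1,0),\qquad \mathbf x_9=(0,1,-1),\qquad \mathbf x_{17}=(0,0,-1).$$

This vector vanishes at the three terminals tied to $\mathrm S$. It thus belongs to $\mathcal K$, and $\mathbf Y\mathbf x=\mathbf 0$ by Lemma 1. ∎

Since $\mathrm{Re}[\mathbf W]\succ\mathbf O$ and $\mathrm{Im}[\mathbf W]\prec\mathbf O$, this ring contradicts Theorem 4, Theorem 6 (with $\mathbf Y_{\mathrm L}=\mathbf O$), and Theorem 7 of [1]. The proof given there carries a zero across an SVR one phase at a time. That step is valid for diagonal $\mathbf A$, but (2) also involves the return phase. The result for fully three-phase networks [1, Theorem 3] is unaffected.

*Remark 1.* The null vector drives no current, so it persists if the SVRs have series impedance. Purely capacitive line charging can make $\mathbf Y$ invertible. However, $\mathrm{Re}[\mathbf Y]$ then remains singular, and the smallest singular value of $\mathbf Y$ is at most the norm of the added shunt matrix.

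## IV. Sharp Conditions for Invertibility

The *conductor graph* has the terminals as vertices, with all anchored terminals merged into one root. It has one edge, called a *conductor*, for each phase of each branch. By A3, every terminal is joined to the root by conductors of its own phase.

Give a conductor the weight $\rho=\max\{r,1/r\}$ if it contains a unit of ratio $r$, and $\rho=1$ otherwise. Four measures of regulation are used:

- The *path gain* $\Gamma$ is the least number such that every terminal has a path to the root whose weights have product at most $\Gamma$.
- The *depth* $D$ is the least integer such that every terminal has a path to the root crossing at most $D$ SVRs.
- The *total gain* $\Pi$ is the product of all weights.
- The number of off-neutral units is $U$.

Under A2, it holds that $\Gamma\le(10/9)^D$ and $\Pi\le(10/9)^U$.

Let $\mathbf x\in\mathcal K$ take the values $u$ and $u'$ at the ends of a conductor, in either order. By (2),

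$$u'=su+(1-s)w,\qquad s\in\{\rho,1/\rho\}, \tag{4}$$

where $w$ is zero or an entry of $\mathbf x$ on the return phase.

### A. Regulation along paths

Let $\gamma>0$ be the smallest eigenvalue among the matrices $\mathrm{Re}[\mathbf W]$ and the real parts of the modified transformer matrices.

**Theorem 2.** *Under A1–A3, if $\Gamma<2$, then $\mathrm{Re}[\mathbf Y]\succ\mathbf O$ and*

$$\|\mathbf Y^{-1}\|\le\frac{6NJ}{\gamma\,(2-\Gamma)^2}.$$

*In particular, if $D\le6$, then $\mathbf Y$ is invertible for all tap positions. The constant 2 cannot be increased.*

*Proof:* Take any $\mathbf x\in\mathbb R^J$. Let $\mu$ be the largest modulus of its entries, let $Q=\mathbf x^T\mathrm{Re}[\mathbf Y]\mathbf x$, and put $\mathbf d_{nm}=\mathbf A^{-1}\mathbf x_n-\mathbf x_m$.

Since $\mathbf x_n=\mathbf A(\mathbf x_m+\mathbf d_{nm})$, relation (4) holds up to an additive error $\eta$. Both $r+|1-r|$ and $(r+|1-r|)/r$ are at most $1.2$, so $|\eta|\le1.2\|\mathbf d_{nm}\|$ in either direction. Moreover, $s\le\rho$ and $1+|1-s|\le\rho$, the latter because $2-s\le1/s$. Therefore,

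$$|u'|+\mu\le\rho\,(|u|+\mu)+|\eta| .$$

Iterate this along a simple path of gain at most $\Gamma$, from an anchored terminal with value $u_0$ to a terminal with modulus $\mu$. The result is

$$2\mu\le\Gamma\Big(\mu+|u_0|+\sum|\eta|\Big).$$

If the path starts at $\mathrm S$, then $u_0=0$ and it has at most $N$ edges. Otherwise it has at most $N-1$ edges. The Cauchy–Schwarz inequality and (8) in Lemma 1 thus give $|u_0|+\sum|\eta|\le1.2\sqrt{NQ/\gamma}$. Using $\Gamma<2$ and $\|\mathbf x\|^2\le J\mu^2$,

$$Q\ge\frac{\gamma(2-\Gamma)^2}{6NJ}\|\mathbf x\|^2 .$$

Lemma 1 now yields the bound. Finally, $(10/9)^6<1.89$, and the ring of Theorem 1 has $\Gamma=2$. ∎

### B. Total regulation

Let $\tau=(1+\sqrt5)/2$, so that $\tau^5=11.09\ldots$

**Theorem 3.** *Under A1–A3, $\mathrm{Re}[\mathbf Y]\succ\mathbf O$ holds in each of the following cases:*

*(a) $\Pi<4$, and in particular $U\le13$.*

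*(b) There is no open-delta SVR and $\Pi<\tau^5$, the latter holding in particular if $U\le22$.*

*(c) There is no closed-delta SVR. (All open-delta SVRs have common phase $b$, as in Section II.)*

*For real ratios in $[0.9,1.1]$, none of the constants $4$, $13$, $\tau^5$, and $22$ can be increased.*

*Proof:* Suppose that $\mathbf x\in\mathcal K$ is nonzero. For an interval $I=[\alpha,\beta]$ with $\alpha<\beta$, define

$$f_I(t)=\max\{t-\alpha,\ \beta-t\}=\max_{w\in I}|t-w| .$$

Relation (4) reads $u'-w=s(u-w)$. If $u\ne w$, then $\ln\rho=\big|\int_u^{u'}dt/|t-w|\big|$. If $u=w$, then $u'=u$. In both cases, $w\in I$ implies

$$\ln\rho\ge\left|\int_u^{u'}\frac{dt}{f_I(t)}\right| . \tag{5}$$

(a) Let $I$ be the smallest interval containing zero and all entries of $\mathbf x$. Sum (5) along a simple path of the conductor graph between vertices at which the two ends of $I$ are attained. This gives $\ln\Pi\ge\int_I dt/f_I=2\ln2$, a contradiction. Also, $(10/9)^{13}<3.94$.

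(b) Let $I_\phi$ be the smallest interval containing zero and all entries on phase $\phi$. Every conductor of phase $\phi$ has $w\in I_{\phi^+}$.

If $I_{\phi^+}=\{0\}$, then following (4) from the root gives $I_\phi=\{0\}$. Going around the three phases would then give $\mathbf x=\mathbf 0$. All three intervals therefore have positive length.

Summing (5) within each phase and applying Lemma 2 yields

$$\ln\Pi\ge\sum_\phi\int_{I_\phi}\frac{dt}{f_{I_{\phi^+}}(t)}\ge5\ln\tau,$$

a contradiction. Also, $(10/9)^{22}<10.2$.

(c) Every conductor of phase $b$ has $w=0$ or $s=1$, so $\mathbf x$ vanishes on phase $b$. Then $w=0$ for every unit, and $\mathbf x=\mathbf 0$.

It remains to prove sharpness. The ring of Theorem 1 has $\Pi=4$. Since $2^{1/7}<10/9$, the same two transfer maps can be realized with 14 units.

For (b), feed the first node of a cascade on phases $b,c$ and its last node on phase $a$. Use closed-delta SVRs to apply $E_{ca}(g)$, $E_{bc}(g)$, and $E_{ab}(h)$ in this order, splitting $g,h>1$ into factors in $(1,10/9]$. The vector $(1,0,0)$ is mapped to

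$$\big(h-(h-1)(g-1)^2,\ (g-1)^2,\ 1-g\big).$$

The ring is thus singular when $(g-1)^2=h/(h-1)$, and its total gain is $g^2h$. The choice $g=\tau^2$, $h=\tau$ gives $\Pi=\tau^5$. The choice $g=2.58<(10/9)^9$ gives $h<1.67<(10/9)^5$, so $9+9+5=23$ units suffice. ∎

*Remark 2.* The last ring can be built on integer taps with $g=5/2$ and $h=9/5$, which gives $\Pi=11.25$. Indeed, $5/2=2\cdot(5/4)$ and $9/5=(5/4)(6/5)^2$, where $5/4=(10/9)^2(81/80)$ and $6/5=(32/29)(87/80)$.

## V. Extensions

### A. Networks of depth seven

At depth six, invertibility is automatic. At depth seven, testing it is as hard as testing a general rational homogeneous system for a nonzero solution. By clearing denominators and expanding coefficients in binary, such a system can be rewritten with equations $z_i+z_k=z_l$ without changing its nullity. Reductions in this spirit are known for other structured matrices [8].

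**Theorem 4.** *(a) Given a system of equations $z_i+z_k=z_l$, with repeated indices allowed, one can construct in polynomial time a network whose Y-Bus has the same nullity. The network satisfies A1–A3, has integer taps, and has $D\le7$.*

*(b) Consider networks satisfying A1–A3 with rational data and $D\le7$, in which each unit is given an interval of integer taps, possibly a single tap. Deciding whether $\mathbf Y$ is invertible for all permitted taps is coNP-complete.*

*Proof:* The network is assembled from *gates*. A *register* is a single-phase node on phase $b$ or $c$. Let $\{\phi,\psi\}=\{b,c\}$. A gate on phase $\phi$ has at most seven steps, wired as follows:

- Each step consists of two new three-phase nodes, joined by a delta SVR that realizes $E_{\phi\psi}(s)$.
- Both nodes are tied by lines to $\mathrm S$ on phase $a$, and to a *control* on phase $\psi$. The control is a register or $\mathrm S$.
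- Lines on phase $\phi$ connect the steps in series, from $\mathrm S$ to an *output*. The output is a register or $\mathrm S$.

Parallel lines are merged into one multi-phase line. Each register will be the output of exactly one gate. Every terminal is then reached from $\mathrm S$ through the steps of at most one gate, so A3 holds and $D\le7$.

For $\mathbf x\in\mathcal K$, record values on phase $c$ with their sign reversed. The value $u$ carried through a gate starts at zero, and a step with control value $y$ performs

$$u\leftarrow su+(s-1)y . \tag{6}$$

The final value must equal that of the output. These are the only constraints, and the registers determine all other entries. A *pair* is a step $10/9$ with control $y$ followed by a step $9/10$ with control $y'$. By (6), it adds $0.1(y-y')$ to $u$.

A free variable is created as follows. Take registers $y_0,\dots,y_3$ on phase $b$ and $\bar y_0,\dots,\bar y_3$ on phase $c$. Build the four gates below, and four more with barred and unbarred symbols exchanged. Here $G=(10/9)^6=1/0.531441$.

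| Steps, with controls in parentheses | Resulting equation |
|---|---|
| three steps $11/10$ $(\bar y_0)$ | $y_1=0.331\,\bar y_0$ |
| step $21/20$ $(\bar y_0)$, pair $(\bar y_0,\mathrm S)$, pair $(\bar y_1,\mathrm S)$ | $y_2=0.15\,\bar y_0+0.1\,\bar y_1$ |
| five steps $11/10$ $(\bar y_0)$, pair $(\bar y_2,\mathrm S)$ | $y_3=0.61051\,\bar y_0+0.1\,\bar y_2$ |
| step $11/10$ $(\bar y_3)$, six steps $10/9$ $(\bar y_0)$ | $y_0=G(\bar y_0+0.1\,\bar y_3)-\bar y_0$ |

The eight equations decouple in the sums $\sigma_i=y_i+\bar y_i$ and the differences $\Delta_i=y_i-\bar y_i$. The first three rows express all sums through $\sigma_0$ and all differences through $\Delta_0$. In particular, $\sigma_3=0.62882\,\sigma_0$ and $\Delta_3=-0.59882\,\Delta_0$. The last row becomes

$$2\sigma_0=1.062882\,G\,\sigma_0,\qquad 0=0.940118\,G\,\Delta_0 . \tag{7}$$

The first equation is an identity, and the second forces $\Delta_0=0$. This network of 44 SVRs therefore has nullity one, with $y_0$ free.

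(a) Use one copy of this network for each unknown, with $y_0$ representing the unknown. For each equation, add a gate on phase $c$ with output $\mathrm S$, made of a step $11/10$ with control $z_i$ and a pair with controls $(z_k,z_l)$. It imposes $0.1(z_i+z_k-z_l)=0$. Thus $\mathcal K$ is isomorphic to the solution space, and Lemma 1 applies.

(b) A singular tap setting can be verified in polynomial time, so the problem is in coNP. For hardness, use the NP-complete exact cover problem [9]: given a 0–1 matrix $\mathbf B$, decide whether $\mathbf B\boldsymbol\theta=\mathbf 1$ for some 0–1 vector $\boldsymbol\theta$.

Create unknowns $z_0$, $z_*$, and one $z_i$ for each column. For each column, add a gate with output $\mathrm S$, made of a step $1+\theta_i/160$ with control $z_0$ and a step $9/10$ with control $z_i$. Its first tap $\theta_i$ ranges over $\{0,1\}$. By (6), this gate imposes $z_i=9\theta_iz_0/160$. One more such gate, with its first tap fixed at 1, imposes $z_*=9z_0/160$.

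Finally, impose $\sum_iB_{li}z_i=z_*$ for every row $l$ as in (a). The partial sums serve as auxiliary unknowns, starting from one that is set to zero by $z+z=z$. All taps other than the $\theta_i$ are fixed.

Every unknown is determined by $z_0$. Hence $\mathbf Y$ is singular exactly when $\mathbf B\boldsymbol\theta=\mathbf 1$. ∎

### B. The exact wiring condition

A *wiring diagram* specifies the graph, the phase sets, the modified transformers, and a set $\mathcal E_\Delta$ of three-phase edges on which delta SVRs may be installed. A *realization* is a network satisfying A1 and A2 in which each edge of $\mathcal E_\Delta$ is replaced by a cascade of any length. The remaining branches have diagonal gain.

Mark the anchored terminals, and then apply the following rules for as long as possible:

- **M1)** On a branch outside $\mathcal E_\Delta$, if one end of a conductor is marked, mark the other end.
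- **M2)** On an edge of $\mathcal E_\Delta$, if all three terminals at one end are marked, mark all three at the other end.

This procedure is analogous to zero forcing in minimum-rank problems [10].

**Theorem 5.** *Every realization of a wiring diagram has an invertible Y-Bus if and only if all terminals become marked. If some terminal stays unmarked, there is a singular realization on integer taps. If the diagram also has no modified transformer, this realization has a no-load solution with zero currents and all voltage phasors within $0.1$ pu of nominal.*

*Proof:* Let $\mathbf x\in\mathcal K$. A diagonal gain carries a zero along each conductor, and an invertible transfer map carries the zero vector along a cascade. Hence $\mathbf x$ vanishes on marked terminals. If all terminals are marked, $\mathbf x$ also vanishes inside the cascades, and $\mathcal K=\{\mathbf 0\}$.

Otherwise, let $\mathbf x$ equal one on unmarked terminals and zero on marked ones. Give every branch outside $\mathcal E_\Delta$ the gain $\mathbf I$. By M1, $\mathbf x$ satisfies the constraints of these branches.

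By M2, the vectors at the two ends of an edge of $\mathcal E_\Delta$ are both zero or both nonzero. In the first case, install a neutral SVR. In the second, install the cascade of Lemma 3(b), which maps one vector to the other. Then $\mathbf x$ extends to a nonzero element of $\mathcal K$, and $\mathbf Y$ is singular when branch shunts are zero.

Each of these cascades maps $\mathbf v_{\mathrm S}$ to itself, with intermediate deviations of at most $0.1$. Assigning nominal voltages to the nodes of the diagram gives the stated no-load solution. ∎

Exchanging two quantifiers in A3 now repairs Theorems 4 and 6 of [1].

**Corollary 1.** *Assume A1 and A2. If each node $n$ is reached from $\mathrm S$ by one path whose edges carry all of $\Omega_n$, then $\mathrm{Re}[\mathbf Y]\succ\mathbf O$. This covers every radial network satisfying A3.*

*Proof:* Let $\mathcal E_\Delta$ consist of the delta SVR edges. Every three-phase node is marked along its three-phase path, and this includes both ends of every delta SVR. On the path to any other node, rule M1 and the anchors suffice after the last delta SVR. Thus $\mathcal K=\{\mathbf 0\}$. ∎

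### C. Small taps and near-nominal voltages

The ring of Theorem 1 uses large taps. The next result shows that restricting taps and voltages does not rescue A3. It also shows that the fully three-phase result of [1], which is correct, admits no polynomial bound on $\|\mathbf Y^{-1}\|$.

**Theorem 6.** *Consider networks satisfying A1–A3 in which all taps are in $\{-1,0,1\}$ and some no-load solution has zero currents and all voltage phasors within $0.044$ pu of nominal. This class contains*

*(a) a ring with a singular Y-Bus, and*

*(b) for every $k\ge1$, a fully three-phase radial feeder with identical series impedances $(1+j)\mathbf I$, $N=1283k+1$, and $\|\mathbf Y^{-1}\|\ge(161/160)^k$.*

*Proof:* Let $s=161/160$, and use the cascades $R_\phi(s^{\pm1})$ of Lemma 3(a). They fix $\mathbf v_{\mathrm S}$, with intermediate deviations of at most $7/160<0.044$.

(a) Feed a cascade as in Theorem 1. Applying $R_c(s)$ and then $R_b(1/s)$ moves the amount $\mathbf 1^T\mathbf u/160$ from entry $b$ to entry $c$. After 160 repetitions, $(0,1,0)$ has become $(0,0,1)$. This gives a nonzero element of $\mathcal K$.

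(b) Join $\mathrm S$ to node 1 by a three-phase line, and append $k$ copies of $R_a(s)$. The Y-Bus is invertible by Corollary 1. Propagating $\mathbf x_1=(1,0,0)$ gives $\mathbf x_N=(s^k,0,0)$. For this vector only the first line carries current, so $\|\mathbf Y\mathbf x\|=1/\sqrt2$, while $\|\mathbf x\|\ge s^k$. ∎

In case (a), the no-load equations have a whole line of solutions through a nearly flat voltage profile.

## VI. Numerical Thresholds

The following table summarizes the thresholds under A1–A3. All examples are exact.

| Measure | Y-Bus always invertible if | Singular example |
|---|---|---|
| Path gain $\Gamma$ | $\Gamma<2$ | $2$, integer taps |
| Depth $D$ | $D\le6$ | $7$, integer taps |
| Total gain $\Pi$ | $\Pi<4$ | $4$, integer taps |
| Off-neutral units $U$ | $U\le13$ | $14$, real ratios; $16$, integer taps |
| $\Pi$, no open-delta SVR | $\Pi<\tau^5$ | $\tau^5$, real ratios; $11.25$, integer taps |
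| $U$, no open-delta SVR | $U\le22$ | $23$, real ratios |

The examples mark the limits of a general guarantee and are not typical feeders. For instance, the ring of Theorem 6(a) has 410,560 SVRs. None of the four test feeders in [1] contains a closed-delta SVR, so the singularity found here does not arise in them.

## VII. Concluding Remarks

Connectivity of each phase to the slack bus does not guarantee an invertible Y-Bus when delta SVRs couple the phases. For the lossy, ideal-regulator models of [1], the guarantee is restored by a bound on the path gain, a bound on the total gain, or a condition on the wiring. Each of these was shown to be best possible in its own terms. The exact thresholds for integer taps in the last three rows of the table remain open.

## Appendix: Auxiliary Results

The first lemma collects the quadratic-form argument of [1] and [2] and the null-space inclusion of [6, Lemma 5].

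**Lemma 1.** *Under A1, every $\mathbf x\in\mathbb R^J$ satisfies*

$$\mathbf x^T\mathrm{Re}[\mathbf Y]\mathbf x\ge\gamma\sum_{\text{branches}}\|\mathbf A^{-1}\mathbf x_n-\mathbf x_m\|^2+\gamma\sum_{\text{anchored}}(x_n^\phi)^2 . \tag{8}$$

*If $\mathcal K=\{\mathbf 0\}$, then $\mathrm{Re}[\mathbf Y]\succ\mathbf O$ and $\|(\mathbf Y+\mathbf Y_{\mathrm L})^{-1}\|\le1/\lambda_{\min}(\mathrm{Re}[\mathbf Y])$ for every symmetric $\mathbf Y_{\mathrm L}$ with $\mathrm{Re}[\mathbf Y_{\mathrm L}]\succeq\mathbf O$. If all $\mathbf Y^{\mathrm s}$ vanish, the null space of $\mathbf Y$ is $\mathcal K+j\mathcal K$.*

*Proof:* By (1), a branch contributes $\mathbf d^T\mathrm{Re}[\mathbf W]\mathbf d$, with $\mathbf d=\mathbf A^{-1}\mathbf x_n-\mathbf x_m$, together with nonnegative shunt terms. A modified transformer contributes a positive definite form in its terminals. This proves (8).

Since $\mathbf Y$ is symmetric, any $\mathbf z=\mathbf x+j\mathbf y$ satisfies

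$$\|\mathbf z\|\,\|(\mathbf Y+\mathbf Y_{\mathrm L})\mathbf z\|\ge\mathrm{Re}[\mathbf z^H(\mathbf Y+\mathbf Y_{\mathrm L})\mathbf z]\ge\mathbf x^T\mathrm{Re}[\mathbf Y]\mathbf x+\mathbf y^T\mathrm{Re}[\mathbf Y]\mathbf y .$$

This gives the norm bound. With (8), it also shows that $\mathbf Y\mathbf z=\mathbf 0$ implies $\mathbf x,\mathbf y\in\mathcal K$. Conversely, without branch shunts, a vector in $\mathcal K$ produces no current in any element. ∎

**Lemma 2.** *Let $I_1,I_2,I_3$ be compact intervals of positive length that contain zero, and put $C(I|I')=\exp\int_I dt/f_{I'}(t)$. Then*

$$C(I_2|I_1)\,C(I_3|I_2)\,C(I_1|I_3)\ge\tau^5 .$$

*Proof:* Choose in each $I_i$ an endpoint of largest modulus $\mu_i$. Two of these endpoints have the same sign. After a cyclic relabeling and possibly a reflection, those of $I_1$ and $I_3$ are positive.

Write $I_3=[-\kappa\mu_3,\mu_3]$ with $\kappa\in[0,1]$. Set $p=\mu_2/\mu_1$, $q=\mu_3/\mu_2$, and $h=\mu_1/\mu_3$, so that $pqh=1$. Since $f_{I_i}(t)\le\mu_i+|t|$,

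$$C(I_2|I_1)\ge1+p,\qquad C(I_3|I_2)\ge(1+q)(1+\kappa q).$$

Since $I_1\supseteq[0,\mu_1]$,

$$C(I_1|I_3)\ge F:=\exp\int_0^h\frac{dt}{\max\{t+\kappa,1-t\}}=\begin{cases}\dfrac1{1-h},&\kappa\le1-2h,\\[2ex]\dfrac{4(h+\kappa)}{(1+\kappa)^2},&\kappa\ge1-2h.\end{cases}$$

It suffices to show that $P=(1+p)(1+q)(1+\kappa q)F\ge\tau^5$. The inequality $(1+\alpha)(1+\beta)\ge(1+\sqrt{\alpha\beta})^2$ is used repeatedly.

*Case 1: $\kappa\le1-2h$.* With $t=h^{-1/2}>1$,

$$P\ge\frac{(1+t)^2}{1-t^{-2}}=\frac{t^2(t+1)}{t-1}=\tau^5+\frac{(t-\tau)^2(t+\tau^3)}{t-1}\ge\tau^5 .$$

*Case 2: $\kappa\ge1-2h$.* With $\lambda=1/(1+\kappa)$,

$$(1+\kappa q)F=4\,[\lambda+(1-\lambda)q]\,[\lambda h+1-\lambda].$$

This product of positive affine functions is log-concave in $\lambda$. Its minimum over $\kappa\in[\max\{0,1-2h\},1]$ is therefore attained at an endpoint. There are three possibilities:

- If $\kappa=1-2h\ge0$, Case 1 applies.
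- If $\kappa=0$ and $h\ge1/2$, then $P\ge4h(1+h^{-1/2})^2=4(1+\sqrt h)^2\ge6+4\sqrt2>\tau^5$.
- If $\kappa=1$, then $P=(1+p)(1+h)(1+q)^2\ge(1+y+y^{-1}+y^2)^2$ with $y=\sqrt q$. Using $y^2\ge y-1/4$ gives $P\ge(3/4+2\sqrt2)^2>12>\tau^5$. ∎

**Lemma 3.** *Let $R_\phi(s)$ be the map that adds $(s-1)\mathbf 1^T\mathbf u$ to $u_\phi$. It fixes $\mathbf v_{\mathrm S}$, and its inverse is $R_\phi(1/s)$.*

*(a) Let $r=1+k/160$, where $k$ is an integer with $1\le|k|\le10$. Then $R_\phi(r)$ and $R_\phi(1/r)$ are transfer maps of cascades of $1+1282|k|$ wye and closed-delta SVRs, with integer taps of modulus at most $|k|$. When $\mathbf v_{\mathrm S}$ is propagated through them, every entry stays within $(|k|+6)/160$ of nominal.*

*(b) Any nonzero vector in $\{0,1\}^3$ can be mapped to any other by a concatenation of these cascades.*

*Proof:* (a) By cyclic symmetry, take $\phi=a$. Put $\delta=1/160$ and $\epsilon=\mathrm{sign}(k)\,\delta$.

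For $t=\pm\delta$, applying $E_{\phi0}(1/(1-t))$ and then $E_{\phi\phi^+}(1-t)$ adds $tu_{\phi^+}$ to $u_\phi$. Call this two-SVR cascade $L_\phi(t)$. By the usual commutator identity for elementary matrices, the *group*

$$L_a(-\delta),\quad L_b(\epsilon),\quad L_a(\delta),\quad L_b(-\epsilon),$$

applied in this order, adds $\delta\epsilon u_c$ to $u_a$ and changes nothing else.

A *block* consists of $L_a(\epsilon)$ followed by 160 groups. It has 1282 SVRs and adds $\epsilon(u_b+u_c)$ to $u_a$. Hence $E_{a0}(r)$ followed by $|k|$ blocks realizes $R_a(r)$.

Now propagate $\mathbf v_{\mathrm S}$. After $i$ blocks, phases $b,c$ are nominal and phase $a$ equals $(r-i\epsilon)v_{\mathrm S}^a$. At the start and end of each group, phases $b,c$ are nominal and phase $a$ deviates by at most $(|k|+2)\delta$.

Every remaining node is separated from one of these points by at most one wye unit and one delta unit on each phase, each on tap $\pm1$. While all moduli are at most $1.1$, these units move an entry by at most $1.1/159$ and $2.2/159$, respectively. The sum is less than $4\delta$. The deviation is thus at most $(|k|+6)\delta\le0.1$, which maintains the bound $1.1$ by induction.

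The reversed cascade realizes $R_a(1/r)$ and passes through the same voltages.

(b) Applying $R_\psi(s)$ and then $R_\phi(1/s)$ preserves $\mathbf 1^T\mathbf u$ and moves $(s-1)\mathbf 1^T\mathbf u$ from entry $\phi$ to entry $\psi$. The amount one is moved by

- 160 repetitions with $s=161/160$, if $\mathbf 1^T\mathbf u=1$;
- 80 repetitions with $s=161/160$, if $\mathbf 1^T\mathbf u=2$;
- 53 repetitions with $s=160/159$, if $\mathbf 1^T\mathbf u=3$.

Each nonzero 0–1 vector can thus be mapped to and from one of $(1,0,0)$, $(2,0,0)$, and $(3,0,0)$. On multiples of $(1,0,0)$, the map $R_a(s)$ is multiplication by $s$. Finally,

$$2=\Big(\frac{16}{15}\Big)^2\Big(\frac{81}{80}\Big)^3\Big(\frac{10}{9}\Big)^5,\qquad \frac32=\frac{16}{15}\Big(\frac{81}{80}\Big)^2\Big(\frac{10}{9}\Big)^3 .$$

The factors $16/15=160/150$, $81/80=162/160$, and $10/9=(170/160)(160/153)$ are all supplied by part (a). ∎
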